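# Balanced halfspaces are most informative in Gaussian space and on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2015, Kindler, O'Donnell, and Witmer studied the following problem. Let $\mathbf x,\mathbf y$ be correlated Gaussian vectors, or correlated uniform points on $S^{n-1}$. Which $\{0,1\}$-valued function $f$ maximizes $I(f(\mathbf x);\mathbf y)$? They proved that halfspaces are optimal once the mean of $f$ is fixed, and conjectured that the best mean is $1/2$. We prove this in Gaussian space, and on $S^{n-1}$ with Poisson noise for every $n\ge2$, at every correlation $0<\rho<1$. We also prove it for heat-kernel noise on $S^{n-1}$ when $n\ge3$. For Gaussian noise, and for heat noise with $n\ge3$, we show that the optimal information is strictly concave in the mean.

## 1. The Balanced Halfspace Conjecture

Kindler, O'Donnell, and Witmer [KOW15, §3] left open the following continuous form of the Courtade–Kumar problem [CK14].

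> **Balanced Halfspace Conjecture.** Let $\mathbf x,\mathbf y$ be $\rho$-correlated points in Gaussian space or on the sphere. Among all $\{0,1\}$-valued functions $f$, the indicator of $\{x_1\ge0\}$ maximizes $I(f(\mathbf x);\mathbf y)$.

Throughout, functions are measurable, information is in nats, and $h(u)=-u\ln u-(1-u)\ln(1-u)$. We consider three models.

* **Gaussian noise.** $\mathbf x,\mathbf z$ are independent standard Gaussian vectors in $\mathbb R^n$, and $\mathbf y=\rho\mathbf x+\sqrt{1-\rho^2}\,\mathbf z$.
* **Poisson noise.** $\mathbf x$ is uniform on $S^{n-1}$. Given $\mathbf x=x$, the point $\mathbf y$ has density $(1-\rho^2)\|x-\rho y\|^{-n}$ with respect to the uniform probability measure. The noise operator $P_\rho$ multiplies spherical harmonics of degree $k$ by $\rho^k$.
* **Heat noise.** $\mathbf x$ is uniform on $S^{n-1}$ and the noise operator is $e^{t\Delta}$. Its multipliers are $e^{-tk(k+n-2)}$.

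Both spherical descriptions appear in [KOW15], whose proof uses the Poisson kernel. Since the multipliers differ, we treat them separately.

In each model, write $I(a)$ for $I(f(\mathbf x);\mathbf y)$ when $f$ indicates a halfspace (on the sphere, a cap) of measure $a$. This function is continuous on $[0,1]$, and $I(a)=I(1-a)$.

### 1.1 Prior work

Our starting point is the fixed-mean theorem.

**Theorem 1.1** ([KOW15, Theorems 3.1, 3.3, 4.1]). *In each of the three models, every $\{0,1\}$-valued $f$ satisfies $I(f(\mathbf x);\mathbf y)\le I(\mathbf E f)$.*

Their Theorem 4.1 covers bounded kernels that are nondecreasing in $\langle x,y\rangle$. It applies to the heat kernel, which is classically known to be positive and strictly increasing in $\langle x,y\rangle$. The proof uses the polarization method of Baernstein and Taylor [BT76], and the Gaussian statement is closely related to Borell's theorem [Bor85]. These rearrangements preserve measure, so they do not compare different means. Yu and Tan [YT22, §9.6.2] gave another derivation of the fixed-mean Gaussian theorem and again stated the optimality of mean $1/2$ as a conjecture.

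On the discrete cube, Samorodnitsky [Sam15] proved the Courtade–Kumar conjecture for high noise. Several proofs of the full conjecture appeared in 2026, including [CGJ+26, KT26, MB26, KS26]. Through the central limit theorem, that inequality bounds the Gaussian information by $\ln2-h(\frac{1-\rho}2)$. The bound is not sharp there: as $\rho\to0$ it is asymptotic to $\rho^2/2$, while a balanced halfspace gives $\rho^2/\pi$. We do not use the discrete results.

## 2. The best mean in continuous settings

**Gaussian space.** Here we determine the shape of $I$, and with it the exact optimum. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.1.** *For Gaussian noise with $n\ge1$ and $0<\rho<1$, the function $I$ is strictly concave on $[0,1]$. Consequently every $f:\mathbb R^n\to\{0,1\}$ satisfies*
$$I(f(\mathbf x);\mathbf y)\le I(\tfrac12)=\ln2-\mathop{\mathbf E}_{\mathbf z\sim N(0,1)}h\Big(\Phi\Big(\frac{\rho\mathbf z}{\sqrt{1-\rho^2}}\Big)\Big),$$
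*with strict inequality if $\mathbf Ef\ne\frac12$.*

**The sphere.** Our main result concerns the kernel used in [KOW15].

**Theorem 2.2.** *For Poisson noise with $n\ge2$ and $0<\rho<1$, we have $I(a)<I(\frac12)$ for all $a\ne\frac12$. Consequently every $f:S^{n-1}\to\{0,1\}$ satisfies*
$$I(f(\mathbf x);\mathbf y)\le I(1_{\{\mathbf x_1\ge0\}};\mathbf y),$$
*with strict inequality if $\mathbf Ef\ne\frac12$.*

**Theorem 2.3.** *For heat noise with $n\ge3$ and $t>0$, the function $I$ is strictly concave on $[0,1]$. In particular, the conclusions of Theorem 2.2 hold.*

Heat noise on the circle is not treated here. By Theorem 1.1 and the symmetry of $I$, only the assertions about the function $I$ need proof.

**The proof idea.** Compare the noisy image of a boundary point of a halfspace with the noisy image of a random interior point. Let $D(a)$ be the relative entropy between their first coordinates. We show that $I'(a)=D(1-a)-D(a)$, so we want $D$ to increase. For Gaussian and heat noise, this follows from total positivity and one further monotonicity property. The Poisson kernel need not be totally positive (Remark 5.3). For it we use an identity in which the derivative of $a^2D'(a)$ is a square plus terms depending only on the kernel.

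## 3. Differentiating in the mean

We set up notation that covers Gaussian space and the spheres with $d:=n-1\ge2$.

On the sphere, write $\mathbf x=(\cos r,\zeta\sin r)$ and $\mathbf y=(\cos s,\zeta'\sin s)$, with $r,s\in(0,\pi)$ and $\zeta,\zeta'\in S^{d-1}$. Both angles have density $w\propto\sin^{d-1}$. Put
$$\xi=\langle\zeta,\zeta'\rangle,\qquad q(r,s)=\mathbf E[\xi\mid r,s].$$
The kernel is strictly increasing, so $0<q<1$. In Gaussian space, let $r=\mathbf x_1$ and $s=\mathbf y_1$, let $w$ be the standard normal density, and put $q\equiv\rho$.

In both settings, write the joint density of $(r,s)$ as $c(r,s)w(r)w(s)$. The functions $c$ and $q$ are symmetric in $r,s$. Define
$$a(r)=\int_{r'<r}w(r')\,dr',\qquad m(r)=\frac{a(r)}{w(r)},\qquad U(r,s)=\int_{r'<r}c(r',s)w(r')\,dr'.$$
Thus $U$ is the posterior probability of a halfspace of measure $a$. We parametrize halfspaces by either $r$ or $a$. Set
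$$\theta=\frac{ac}{U},\qquad L=\ln\theta,\qquad \varepsilon=1-q^2.$$
For a function $F(r,s)$, write
$$\dot F=mF_r=a\,\partial_aF,\qquad \operatorname{div}F=\frac{(w(s)F)_s}{w(s)},\qquad \langle F\rangle=\int F\,c\,w(s)\,ds.$$
The last expression is an expectation conditional on $r$. Finally, let
$$D(a)=\langle L\rangle,\qquad Y(a)=a^2D'(a),\qquad g=1-m\operatorname{div}q-\varepsilon\theta.$$
Primes on $I,D,Y$ denote derivatives in $a$, while $m'=dm/dr$.

On the sphere, $c$ and $q/(\sin r\sin s)$ are smooth functions of $(\cos r,\cos s)\in[-1,1]^2$, the function $c$ is positive, and $w$ vanishes at the poles. In Gaussian space, $U=\Phi((r-\rho s)/\sqrt{1-\rho^2})$, and the integrands below have Gaussian decay in $s$, locally uniformly in $r$. We may therefore differentiate under the integral and integrate by parts in $s$ without boundary terms.

**Lemma 3.1.** *We have $U_r=w(r)c$, $\ U_s=-w(r)qc$, and $c_r=-\operatorname{div}(qc)$.*

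*Proof.* The first identity is immediate. In Gaussian space the second follows from the formula for $U$. On the sphere, increasing $s$ rotates $\mathbf y$ in the plane spanned by $e_1$ and $(0,\zeta')$. We may instead rotate the cap in the opposite direction. Its boundary then moves with outward normal velocity $-\xi$, which gives the second identity.

Equating mixed partial derivatives gives
$$w(r)c_s=-(w(r)qc)_r.\tag{1}$$
Exchanging $r$ and $s$ gives the third identity. ∎

**Lemma 3.2.** *We have $I'(a)=D(1-a)-D(a)$. Hence*
$$I''(a)=-\frac{Y(a)}{a^2}-\frac{Y(1-a)}{(1-a)^2}.$$

*Proof.* Differentiate $I(a)=h(a)-\int h(U)w(s)\,ds$, using $\partial_aU=c$:
$$I'(a)=\Big\langle\ln\frac{(1-a)c}{1-U}\Big\rangle-\Big\langle\ln\frac{ac}U\Big\rangle.$$
Negating the first coordinates of $\mathbf x$ and $\mathbf y$ shows that the first term is $D(1-a)$. ∎

**Lemma 3.3.** *We have $Y=a\langle g\rangle$, and*
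$$mL_s=qm'-\dot q-q\dot L,\qquad g=\dot L+qmL_s=\varepsilon\dot L+m'q^2-q\dot q.\tag{2}$$

*Proof.* Lemma 3.1 gives
$$\dot L=1-\theta+\dot c/c,\qquad mL_s=mc_s/c+q\theta.\tag{3}$$
Since $mw'(r)/w(r)=1-m'$, equation (1) reads
$$mc_s/c=-q\dot c/c-\dot q-q(1-m').$$
Together with (3), this proves the first identity in (2).

The last identity of Lemma 3.1 reads $\dot c/c=-m\operatorname{div}q-qmc_s/c$. With (3), it gives $\dot L+qmL_s=g$. Substituting for $mL_s$ completes (2). Finally, integration by parts gives
$$aD'=\langle\dot L\rangle-m\int L\operatorname{div}(qc)\,w(s)\,ds=\langle\dot L+qmL_s\rangle=\langle g\rangle.\qquad∎$$

The next identity is the main tool for Poisson noise. The posterior $U$ enters its right-hand side only through the square.

**Lemma 3.4.**
$$Y'(a)=\Big\langle\frac{(g-m'q^2)^2}{\varepsilon}\Big\rangle+m'^2\langle q^2\rangle-m^2\Big\langle\frac{q_r^2}{\varepsilon}\Big\rangle.$$
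*In particular, whenever $Y(a)\le0$ and $m'\ge0$,*
$$Y'(a)\ge m'^2\frac{\langle q^2\rangle}{\langle\varepsilon\rangle}-m^2\Big\langle\frac{q_r^2}{\varepsilon}\Big\rangle.\tag{4}$$

*Proof.* Differentiating $Y=a\langle g\rangle$ and using (3),
$$Y'=\langle g+\dot g+g\dot c/c\rangle=\langle\dot g+g\dot L+g\theta\rangle.$$
Since $\dot m=mm'$, the definition of $g$ gives
$$\dot g=m'(g-1+\varepsilon\theta)-m\operatorname{div}\dot q+2q\dot q\,\theta-\varepsilon\theta\dot L.$$
Integration by parts and (3) give $\langle-m\operatorname{div}\dot q\rangle=\langle\dot q(mL_s-q\theta)\rangle$. Therefore
$$Y'=\big\langle m'(g-1)+\dot q\,mL_s+g\dot L+\theta\,(m'\varepsilon+q\dot q-\varepsilon\dot L+g)\big\rangle.$$
By (2), the coefficient of $\theta$ is $m'$. Also $\langle\dot c/c\rangle=0$, so (3) gives $\langle\theta-1\rangle=-\langle\dot L\rangle$. Using (2) again,
$$\begin{aligned}
Y'&=\langle m'(g-\dot L)+\dot q\,mL_s+g\dot L\rangle\\
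&=\big\langle(qm'+\dot q)(qm'-\dot q-q\dot L)+\dot L(\varepsilon\dot L+m'q^2-q\dot q)\big\rangle\\
&=\langle\varepsilon\dot L^2-2q\dot q\dot L+m'^2q^2-\dot q^2\rangle\\
&=\big\langle(\varepsilon\dot L-q\dot q)^2/\varepsilon+m'^2q^2-\dot q^2/\varepsilon\big\rangle.
\end{aligned}$$
This is the stated identity, because $\varepsilon\dot L-q\dot q=g-m'q^2$.

If $\langle g\rangle\le0$ and $m'\ge0$, Cauchy–Schwarz gives
$$\Big\langle\frac{(g-m'q^2)^2}\varepsilon\Big\rangle\ge\frac{(\langle g\rangle-m'\langle q^2\rangle)^2}{\langle\varepsilon\rangle}\ge\frac{m'^2\langle q^2\rangle^2}{\langle\varepsilon\rangle}.$$
Now (4) follows from $\langle q^2\rangle+\langle\varepsilon\rangle=1$. ∎

We also need a fact about the volumes of caps.

**Lemma 3.5.** *On $S^d$ with $d\ge2$, we have $m'\sin r\ge m$. Hence $m/\tan(r/2)$ and $m/\sin r$ are nondecreasing.*

*Proof.* Since $m'=1-(d-1)m\cot r$, the claim is that $(1+(d-1)\cos r)\,m\le\sin r$. It suffices to work on the initial interval where the first factor is positive. There the function
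$$\frac{\sin^dr}{1+(d-1)\cos r}-\int_0^r\sin^{d-1}u\,du$$
vanishes at $0$ and has derivative
$$\frac{(d-2)(1-\cos r)\sin^{d-1}r}{(1+(d-1)\cos r)^2}\ge0.\qquad∎$$

## 4. The spherical case with Poisson noise

For $n\ge3$, we use (4) to prove concavity on a central interval of means, and then exclude the remaining caps by hypercontractivity. The circle needs a separate argument. Until Section 4.4 we assume $d\ge2$, and we put
$$T=\frac{\rho^2}{1-\rho^2},\qquad C=\frac4{3\sqrt3}.$$

### 4.1 Two estimates for the kernel

Define $\eta>0$ by
$$\cosh\eta=\frac{1+\rho^2-2\rho\cos r\cos s}{2\rho\sin r\sin s}.$$
Then $\|\mathbf x-\rho\mathbf y\|^2=2\rho\sin r\sin s\,(\cosh\eta-\xi)$. Hence $q=Q(\eta)$, where $Q(\eta)$ is the mean of the probability density on $(-1,1)$ proportional to
$$(\cosh\eta-\xi)^{-(d+1)/2}(1-\xi^2)^{(d-3)/2}.\tag{5}$$

**Lemma 4.1.** *We have $0\le-Q'\le Q$ and $-Q'\sinh\eta\le1-Q^2$.*

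The proof is in Appendix A. We can now estimate both terms of (4), with the same dependence on $\rho$.

**Lemma 4.2.**
$$\frac{\langle q^2\rangle}{\langle\varepsilon\rangle}\ge\frac nd\,T\sin^2r,\qquad\Big\langle\frac{q_r^2}\varepsilon\Big\rangle\le\frac{CT}{\sin r}.$$

*Proof.* Apply $P_\rho$ to the spherical harmonics $y_2$ and $y_1^2-1/n$, and evaluate at $(\cos r,\sin r,0,\dots,0)$. This gives
$$\langle q\sin s\rangle=\rho\sin r,\qquad\langle\sin^2s\rangle=\rho^2\sin^2r+(1-\rho^2)\,d/n.\tag{6}$$
The first estimate follows from $\langle q^2\rangle\ge\langle q\sin s\rangle^2/\langle\sin^2s\rangle$.

For the second, put
$$Z=2\rho\cos s-(1+\rho^2)\cos r,\qquad B=(1-\rho^2)\sin r.$$
The definition of $\eta$ gives
$$\sinh\eta=\frac{\sqrt{Z^2+B^2}}{2\rho\sin r\sin s},\qquad\eta_r=\frac{Z}{\sin r\sqrt{Z^2+B^2}}.$$
Multiplying the two bounds of Lemma 4.1 gives $Q'^2/(1-Q^2)\le Q/\sinh\eta$. Therefore
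$$\frac{q_r^2}\varepsilon\le\frac{2\rho\,q\sin s}{\sin r}\cdot\frac{Z^2}{(Z^2+B^2)^{3/2}}\le\frac{C\rho\,q\sin s}{(1-\rho^2)\sin^2r}.$$
Here we used that the maximum of $Z^2/(Z^2+B^2)^{3/2}$ over $Z$ is $2/(3\sqrt3B)$. Now average and apply (6). ∎

### 4.2 Concavity on a central interval

Define $r_0\in(0,\pi/2)$ and $a_0$ by
$$\sin r_0=C\,\frac{d(d+2)}{(d+1)^2},\qquad a_0=a(r_0).$$

**Lemma 4.3.** *We have $I''<0$ on $[a_0,1-a_0]$.*

*Proof.* By Lemma 3.2, it suffices to prove $Y>0$ on this interval. Lemmas 3.4, 3.5, and 4.2 show that
$$Y(a(r))\le0\quad\Longrightarrow\quad Y'(a(r))\ge b(r):=Tm^2\Big(\frac nd-\frac C{\sin r}\Big).\tag{7}$$
On $(0,\pi-r_0]$ the function $b$ changes sign exactly once, from negative to positive. The change occurs before $r_0$, since $(n/d)\sin r_0>C$.

Our choice of $r_0$ makes
$$\int_0^{r_0}\Big(\frac nd\sin r-C\Big)\sin^dr\cos r\,dr=0.$$
Up to a positive constant, $bw$ is this integrand multiplied by $m^2/(\sin^2r\cos r)$. That factor is strictly increasing on $(0,\pi/2)$ by Lemma 3.5. Hence $\int_0^{r_0}bw\,dr>0$. The sign pattern of $b$ now gives
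$$\int_{r_1}^{r_2}bw\,dr>0\qquad\text{whenever }0\le r_1<r_2\text{ and }r_2\in[r_0,\pi-r_0].\tag{8}$$

Suppose that $Y(a(r_2))\le0$ for some such $r_2$. By (7), $Y$ is negative immediately to the left of $a(r_2)$. Let $r_1<r_2$ be the left endpoint of the largest interval ending at $r_2$ on which $Y(a(r))\le0$.

If $r_1>0$, then $Y(a(r_1))=0$ by continuity. If $r_1=0$, then $Y(0+)=0$, because $Y=a\langle g\rangle$ and $g$ is bounded near $r=0$. In either case, integrating (7) and applying (8) gives $Y(a(r_2))>0$, a contradiction. ∎

### 4.3 Small caps

We use Beckner's theorem [Bec92]: on $S^{n-1}$,
$$\|P_\rho F\|_{p_2}\le\|F\|_{p_1}\qquad\text{if }1<p_1\le p_2<\infty\text{ and }\rho^2\le\frac{p_1-1}{p_2-1}.$$
For bounded $F\ge0$, let $\operatorname{Ent}F=\mathbf E[F\ln F]-\mathbf EF\ln\mathbf EF$. Taking $p_1=1+\rho^2\delta$ and $p_2=1+\delta$, and differentiating at $\delta=0$, gives the standard consequence
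$$\operatorname{Ent}(P_\rho F)\le\rho^2\operatorname{Ent}F.\tag{9}$$

**Lemma 4.4.** *If $0<a\le a_0$, then $I(a)<I(\frac12)$.*

*Proof.* Let $f$ indicate the cap of measure $a$ centered at $e_1$. Let
$$W_a=\frac{n\,\mathbf E[\mathbf x_1f]^2}{a(1-a)}\le1$$
be the fraction of its variance at degree one. Expanding in spherical harmonics gives
$$\operatorname{Var}(P_\rho f)\le a(1-a)\rho^2\big(W_a+(1-W_a)\rho^2\big).$$
We have $I(a)=\operatorname{Ent}(P_\rho f)+\operatorname{Ent}(1-P_\rho f)$. Apply (9) to the first term and $\operatorname{Ent}F\le\operatorname{Var}F/\mathbf EF$ to the second:
$$\frac{I(a)}{\rho^2}\le a\ln\frac1a+a\big(W_a+(1-W_a)\rho^2\big)\le a\ln\frac ea.\tag{10}$$

For the hemisphere, put $v=2P_\rho f-1$ and $W=W_{1/2}=n(\mathbf E|\mathbf x_1|)^2$. Then $\mathbf Ev^2\ge W\rho^2$. Since $\ln2-h(\frac{1+v}2)\ge v^2/2+v^4/12$, we obtain
$$\frac{I(1/2)}{\rho^2}\ge\frac W2+\frac{W^2\rho^2}{12}.\tag{11}$$
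We compare these bounds in three cases.

*The case $d=2$.* Here $a_0=(1-\cos r_0)/2=0.135\ldots<0.14$. As $\mathbf x_1$ is uniform on $[-1,1]$, we have $W_a=3a(1-a)<0.37$ and $W=3/4$. Thus, for $0<\rho<1$,
$$I(a)/\rho^2\le0.328+0.089\rho^2<0.375+0.046\rho^2\le I(\tfrac12)/\rho^2.$$

*The case $d=3$.* Here $a_0=(r_0-\sin r_0\cos r_0)/\pi=0.097\ldots<0.1$, and $W=64/(9\pi^2)$. So (10) is below $0.331$, while (11) is above $0.36$.

*The case $d\ge4$.* We have $\sin r_0<C$, so $\cos r_0>u:=\sqrt{11/27}$. The measure of a cap of fixed radius less than $\pi/2$ decreases with $d$. Indeed, raising $d$ by one multiplies the density on $(0,\pi/2)$ by an increasing function and preserves its total mass $1/2$. Evaluating at $d=4$ gives
$$a_0\le(2-3u+u^3)/4<0.09.$$
Hence (10) is below $0.307$.

For a standard Gaussian vector $\mathbf z$ in $\mathbb R^n$,
$$\sqrt{2/\pi}=\mathbf E\|\mathbf z\|\cdot\mathbf E|\mathbf x_1|\le\sqrt n\,\mathbf E|\mathbf x_1|.$$
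Thus $W\ge2/\pi$, and (11) is at least $1/\pi>0.318$. ∎

*Proof of Theorem 2.2 for $n\ge3$.* By Lemma 4.3 and symmetry, $1/2$ is the unique maximizer of $I$ on $[a_0,1-a_0]$. Lemma 4.4 and symmetry exclude every other $a\in(0,1)$. Finally, $I(0)=I(1)=0<I(\frac12)$. ∎

### 4.4 The circle

*Proof of Theorem 2.2 for $n=2$.* Let $V$ be the harmonic extension to the unit disk of the indicator of an arc of measure $a$ centered at $1$. Green's formula for $-h(V)$ gives
$$I(a)=\frac1{2\pi}\int_{|z|<\rho}\ln\frac\rho{|z|}\;\frac{|\nabla V|^2}{V(1-V)}\,dA.\tag{12}$$
Apply a disk automorphism that preserves the real diameter and takes the arc to the right semicircle. Then $V$ becomes
$$V_0(z)=\frac12+\frac2\pi\operatorname{Re}\arctan z=\frac12+\frac1\pi\arctan\frac{2\operatorname{Re}z}{1-|z|^2},$$
and the origin moves to the real point $p$ with $V_0(p)=a$. Direct computation gives
$$|\nabla V_0|^2\,dA=\pi^{-2}\sin^2(\pi V_0)\,dA_{\rm hyp},\qquad dA_{\rm hyp}=\frac{4\,dA}{(1-|z|^2)^2}.$$

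Use hyperbolic Fermi coordinates $(\sigma,v)$, where $\sigma$ is position along the real diameter and $v$ is signed distance from it. In these coordinates,
$$dA_{\rm hyp}=\cosh v\,d\sigma\,dv,\qquad\frac{2\operatorname{Re}z}{1-|z|^2}=\sinh\sigma\cosh v,\qquad\cosh\operatorname{dist}(z,p)=\cosh v\cosh(\sigma-\sigma_p),$$
where $\sinh\sigma_p=-\cot\pi a$. So (12) becomes
$$I(a)=\iint\Gamma\big(\cosh v\cosh(\sigma-\sigma_p)\big)\,j(V_0)\cosh v\,d\sigma\,dv,\qquad j(u)=\frac{\sin^2\pi u}{u(1-u)}.$$
Here $\Gamma$ is nonnegative, nonincreasing, positive near $1$, of bounded support, and independent of $a$.

The function $j$ is symmetric about $1/2$. It is strictly increasing on $(0,\frac12)$, because on that interval
$$\pi\cot\pi u=\sum_{k\ge0}\Big(\frac1{k+u}-\frac1{k+1-u}\Big)>\frac1u-\frac1{1-u}>0.$$
Thus, for fixed $v$, the function $j(V_0)$ is even in $\sigma$ and strictly decreasing in $|\sigma|$. Its integral over $[\sigma_p-\ell,\sigma_p+\ell]$ is therefore strictly decreasing in $|\sigma_p|$ for every $\ell>0$. Decomposing $\Gamma$ into its level sets shows that $I(a)$ is strictly decreasing in $|\sigma_p|$. Since $\sigma_p=0$ exactly when $a=1/2$, the theorem follows. ∎

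## 5. The Gaussian case and heat noise

For these two models, a direct argument shows that $Y>0$ everywhere.

**Lemma 5.1.** *Define*
$$R(r,s)=\int_{r'<r}\big(m(r)q(r,s)-m(r')q(r',s)\big)\,c(r',s)w(r')\,dr'.$$
*Then $Y=\int\theta_sR\,w(s)\,ds$. In particular, $I$ is strictly concave if $R>0$ and, for every $r$, the function $\theta(r,\cdot)$ is nondecreasing and nonconstant.*

*Proof.* We have $R=mqU-\int_{r'<r}aqc\,dr'$. By Lemma 3.1,
$$\operatorname{div}R=mU\operatorname{div}q-aq^2c+\int_{r'<r}ac_r\,dr'=mU\operatorname{div}q+\varepsilon ac-U=-gU.$$
Hence
$$Y=a\langle g\rangle=\int\theta\,gU\,w(s)\,ds=\int\theta_sR\,w(s)\,ds.$$
Now apply Lemma 3.2. ∎

We check the hypothesis on $\theta$ through the formula
$$\frac1{\theta(r,s)}=\frac1a\int_{r'<r}\frac{c(r',s)}{c(r,s)}\,w(r')\,dr'.\tag{13}$$

*Proof of Theorem 2.1.* As a function of $s$, the ratio in (13) is a positive multiple of $\exp(\rho(r'-r)s/(1-\rho^2))$. So $\theta$ is strictly increasing in $s$. Also $q=\rho$, and
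$$m(r)=\int_0^\infty e^{ru-u^2/2}\,du$$
is strictly increasing. Thus $R>0$, and Lemma 5.1 applies. The value of $I(\frac12)$ follows from the formula for $U$. ∎

For heat noise we need the following lemma, proved in Appendix B.

**Lemma 5.2.** *For heat noise on $S^d$ with $d\ge2$, the function $r\mapsto\tan(r/2)\,q(r,s)$ is nondecreasing for each $s\in(0,\pi)$.*

*Proof of Theorem 2.3.* By Lemmas 3.5 and 5.2, the positive function $mq$ is nondecreasing in $r$. It tends to $0$ as $r\to0$, so $R>0$.

The polar angle of spherical Brownian motion is a one-dimensional diffusion with continuous paths. By the Karlin–McGregor theorem [KM59], its transition density is totally positive. In particular,
$$c(r',s')\,c(r,s)\ge c(r',s)\,c(r,s')\qquad(r'<r,\ s'<s).\tag{14}$$
By (13), $\theta$ is nondecreasing in $s$.

If $\theta(r,\cdot)$ were constant, the probability densities $c\,w(s)$ and $U\,w(s)/a$ would coincide. But the means of $\cos s$ under them are $e^{-dt}\cos r$ and $e^{-dt}\,\mathbf E[\mathbf x_1\mid\mathbf x_1>\cos r]$, which differ. Lemma 5.1 completes the proof. ∎

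**Remark 5.3.** Property (14) can fail for Poisson noise. Take $n=4$, and put $u=\cos r$, $v=\cos s$, and $k=(1+\rho^2)/(2\rho)$. Then $c$ is proportional to $(k^2-1+u^2+v^2-2kuv)^{-1}$. At $(u,v)=(1,-1)$, the derivative $\partial_u\partial_v\ln c$ has the sign of $k-2$. So (14) fails when $\rho>2-\sqrt3$.

## Appendix A. Proof of Lemma 4.1

Put $\alpha=(d+1)/2$, $\tau=e^{-\eta}$, and $k=\cosh\eta$. We use the classical hypergeometric formula (see, e.g., [LP04])
$$\mathop{\mathbf E}_{\zeta\sim S^{N-1}}(1-2\tau\zeta_1+\tau^2)^{-\beta}={}_2F_1\big(\beta,\ \beta-\tfrac N2+1;\ \tfrac N2;\ \tau^2\big),\qquad0\le\tau<1.$$
Integration by parts gives $\mathbf E_{S^{d-1}}[\zeta_1G(\zeta_1)]=\frac1d\mathbf E_{S^{d+1}}[G'(\zeta_1)]$ for smooth $G$. Therefore
$$\frac Q\tau=\frac{2\alpha}d\cdot\frac{{}_2F_1(\alpha+1,\frac32;\frac d2+1;\tau^2)}{{}_2F_1(\alpha,\frac32;\frac d2;\tau^2)}=\frac{\sum_{j\ge0}\big(1+\frac1{d+2j}\big)b_j\tau^{2j}}{\sum_{j\ge0}b_j\tau^{2j}},\qquad b_j=\frac{(\alpha)_j(3/2)_j}{(d/2)_j\,j!}.$$
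This is a weighted average of a decreasing sequence of numbers greater than $1$. Increasing $\tau$ shifts the weights toward larger $j$ in likelihood-ratio order. Hence $Q\ge\tau$, and $Qe^\eta$ increases with $\eta$. The latter statement gives $-Q'\le Q$.

Now take expectations under the density (5), and let $M=\mathbf E[1/(k-\xi)]$. Differentiation gives
$$\frac{dQ}{dk}=-\alpha\operatorname{Cov}\Big(\xi,\frac1{k-\xi}\Big)=\alpha\big(1-(k-Q)M\big).$$
The covariance is nonnegative, so $Q'\le0$. Integration by parts gives
$$(d-1)Q=\alpha\,\mathbf E\frac{1-\xi^2}{k-\xi}=\alpha\big(k+Q-(k^2-1)M\big).$$
Eliminating $M$, and using $2k=\tau+\tau^{-1}$, we find
$$-Q'\sinh\eta=\alpha(1-Q^2)-(d-1)Q(k-Q)=1-Q^2-\frac{d-1}2(Q-\tau)(\tau^{-1}-Q).$$
Since $\tau\le Q<1$, this is at most $1-Q^2$. ∎

## Appendix B. Proof of Lemma 5.2

In this appendix, $x\in[-1,1]$ is the first coordinate and primes denote derivatives in $x$. Fix $s$, and let $F_0(x)=\exp(-N(x-\cos s)^2)$ with $N>0$. Define $F$ and $G$ by
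$$F(x_1,t)=e^{t\Delta}[F_0(x_1)],\qquad x_2\,G(x_1,t)=e^{t\Delta}[x_2F_0(x_1)].$$
They satisfy
$$F_t=(1-x^2)F''-d\,xF',\qquad G_t=(1-x^2)G''-(d+2)xG'-d\,G.$$
Thus $F$ and $e^{dt}G$ are zonal heat flows on $S^d$ and $S^{d+2}$. In particular, both are smooth and positive on $[-1,1]\times[0,\infty)$.

At $x=\cos r$ and positive time,
$$\frac{G\sin r}F=\frac{\int q(r,s')\sin s'\;c(r,s')F_0(\cos s')w(s')\,ds'}{\int c(r,s')F_0(\cos s')w(s')\,ds'}\;\longrightarrow\;q(r,s)\sin s\qquad(N\to\infty).$$
Hence $(1-x)G/F\to\tan(r/2)\,q(r,s)\sin s$. It suffices to show that $(1-x)G/F$ is nonincreasing in $x$ for every $N$. We apply the maximum principle twice.

**Step 1: $F$ is log-concave.** Put $\ell=\ln F$ and $v=\ell''$. Initially $v=-2N$. Differentiating $\ell_t=(1-x^2)(\ell''+\ell'^2)-d\,x\ell'$ twice gives
$$v_t=(1-x^2)v''+\beta v'+\gamma v-2\ell'^2,$$
where
$$\beta=2(1-x^2)\ell'-(d+4)x,\qquad\gamma=2(1-x^2)v-8x\ell'-2d-2.$$
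On a bounded time interval, choose $\Lambda>\sup\gamma$. Suppose that $e^{-\Lambda t}v$ has a positive maximum. At that point, $v_t\ge\Lambda v$ and $(1-x^2)v''\le0$. Also $\beta v'\le0$ there, even at an endpoint, because $\beta(-1)>0>\beta(1)$. This contradicts the equation. Hence $\ell''\le0$.

**Step 2: the ratio is monotone.** For $x<1$, let $z=\ln((1-x)G/F)$. The equations for $F$ and $G$ give
$$z_t=(1-x^2)(z''+z'^2+2\ell'z')+(2-d\,x)z'+2\ell'-\frac{d-2}{1-x}.$$
Thus $u=z'$ satisfies
$$u_t=(1-x^2)u''+\tilde\beta u'+\tilde\gamma u+2\ell''-\frac{d-2}{(1-x)^2},$$
where
$$\tilde\beta=2(1-x^2)(u+\ell')+2-(d+2)x,\qquad\tilde\gamma=2(1-x^2)\ell''-2xu-4x\ell'-d.$$
The last two terms in the equation for $u$ are nonpositive, by Step 1 and $d\ge2$.

Initially $u=-1/(1-x)<0$. Moreover, $u\to-\infty$ as $x\to1$, uniformly on bounded time intervals. On such an interval the set $\{u\ge0\}$ is therefore compact, and $\tilde\gamma$ is bounded on it. Since $\tilde\beta(-1)=d+4>0$, the argument of Step 1 gives $u\le0$. ∎
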